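\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\cost}{cost}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\valpha}{\bm{\alpha}}
\newcommand{\vbeta}{\bm{\beta}}

\title{A Short Proof of Exact Polynomial-Time Certification\\ Against Label Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
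\maketitle

\begin{abstract}
An adversary who relabels a few training samples can change what a classifier predicts, and an exact certificate states how many relabelings this takes. Mohgaonkar et al.\ (2026) showed that exact certificates for the members of a partition aggregation ensemble determine the exact certificate of the ensemble in polynomial time. Their proof uses three lemmas to compare two families of integer programs, transforms the second family into multiple-choice knapsack problems, and then calls a pseudopolynomial knapsack algorithm. We give a \textbf{short, self-contained proof} that needs none of these steps. The two families have the same optimum because they cover the same set of attacks, and one rearrangement turns this optimum into an \textbf{explicit formula} that is evaluated by sorting. For $N$ partitions and $K$ classes, the formula takes $\mathcal{O}(KN\log N)$ operations, compared with the original $\mathcal{O}(KN^2)$. The same viewpoint yields the companion certificate for kernel models, and thus for infinitely wide neural networks, in a few lines.
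\end{abstract}

\section{Introduction}
\label{ss:intro}

A supervised learner trusts its training labels, and a \emph{label-flipping attack} abuses this trust by changing some of them. A \emph{robustness certificate} proves that no attack within a given budget alters a given prediction. Well-known certificates come from randomizing the labels \citep{rosenfeld2020} or from letting classifiers trained on disjoint partitions vote \citep{levine2021}. The partition certificate looks only at the votes, so it must allow for the possibility that one flip buys one vote.

\citet{mohgaonkar2026} remove this pessimism with EnsembleCert, which takes as input the number of flips needed to move each base classifier to each class. Their main theorem says that the cheapest way to make some new class win the vote costs exactly as much as the cheapest way to make some class overtake the old winner. They compute the latter quantity through the Multiple-Choice Knapsack Problem (MCKP), using an algorithm from \citet{dudzinski1987}. The two arguments together fill several pages. Since anyone who relies on a certificate also relies on its proof, we ask: \emph{How little is needed to prove that the exact ensemble certificate is computable in polynomial time?}

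We show that a total order and a rearrangement are enough. Both tools have been used elsewhere. Testing one rival at a time against the incumbent is standard in the study of elections \citep{conitzer2007,kaczmarczyk2018}, and the rearrangement comes from a known solution to a programming contest problem \citep{codeforces2014}. \textbf{Our contributions} lie in using them to shorten the proof:

$\mathbf{1.}$ In Sec.~\ref{ss:ensemble}, we obtain the main theorem of \citet{mohgaonkar2026}, together with its polynomial-time consequence, for any number of partitions and classes and under the original tie-breaking rule. The proof has no auxiliary lemmas, and a formula replaces the knapsack solver.

$\mathbf{2.}$ In Sec.~\ref{ss:kernel}, we recover their exact certificate for a stand-alone kernel model (ScaLabelCert) with one argument for the binary and multi-class settings.

\textbf{Paper organization.} Sec.~\ref{ss:prelims} fixes the setting and Sec.~\ref{ss:method} states the results. Sec.~\ref{ss:example} works through an example, Sec.~\ref{ss:discussion} compares the proofs, and Sec.~\ref{ss:conclusion} concludes. Complete proofs are in App.~\ref{ss:theory}, and earlier work is discussed in App.~\ref{ss:related}.

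\section{Preliminaries}
\label{ss:prelims}

\textbf{Notation.} Let $[m]=\{1,\dots,m\}$. We write $\one_{E}$ for the indicator of a condition $E$ and $\one^n$ for the all-ones vector. $\Top_r(\vw)$ is the sum of the $r$ largest entries of a vector $\vw$, with $\Top_0(\vw)=0$. A minimum over the empty set is $\infty$. Running times count arithmetic operations and comparisons.

\textbf{Label-flipping and Certification.} Fix a training set with labels $\vy\in[K]^n$, where $K\ge2$, and a test sample $\vt$. Let $c^*$ be the class predicted for $\vt$ after training on $\vy$. An attack replaces $\vy$ by some $\tilde\vy\in[K]^n$, and every changed coordinate counts as one flip. The \emph{certified radius} is one less than the smallest number of flips that changes the prediction. A certificate is \emph{exact} if it equals this radius.

\textbf{Scores and Ties.} Every model below assigns a score $s_c$ to each class $c$. We say that $c$ \emph{beats} $e$ if $s_c>s_e$, or if $s_c=s_e$ and $c<e$. This is the lexicographic order on the pairs $(s_c,-c)$, so it is a strict total order on the classes. The model predicts the \emph{winner}, the class that beats all others.

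\textbf{Partition Aggregation.} The training set is split into $N$ disjoint partitions without looking at the labels, and a deterministic base classifier is trained with the labels of each partition \citep{levine2021}. Their predictions for $\vt$ form a \emph{vote vector} $\vz\in[K]^N$. The score of $c$ is its number of votes, $s_c(\vz)=\sum_i\one_{z_i=c}$. As these scores are integers,
\begin{equation}
\label{eq:beats}
c\text{ beats }e\quad\Longleftrightarrow\quad s_c(\vz)-s_e(\vz)\ge\one_{e<c}\qquad(c\ne e).
\end{equation}

\section{Methodology: Certification by Sorting}
\label{ss:method}

\subsection{The Ensemble Certificate}
\label{ss:ensemble}

\textbf{The Two Optimization Problems.} The input is a real $N\times K$ matrix whose entry $\rho_i^c$ is the least number of flips in partition $i$ that makes its classifier vote for $c$. Every row has minimum $0$, attained at the clean vote.\footnote{An arbitrary real matrix reduces to this case: subtracting the row minima changes the cost of every vote vector by the same constant. A vote that no relabeling produces can be given the cost $n+1$. An optimum above $n$ then means that no attack succeeds.} The partitions are disjoint, so the least number of flips that produces $\vz$ is $\cost(\vz)=\sum_i\rho_i^{z_i}$. For $c\ne c^*$, let
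\[
P_1(c)=\min\{\cost(\vz): c\text{ wins under }\vz\},\qquad
P_2(c)=\min\{\cost(\vz): c\text{ beats }c^*\text{ under }\vz\}.
\]
By \eqref{eq:beats}, these are exactly the integer programs $P_1$ and $P_2$ of \citet{mohgaonkar2026}, whose binary variables are $\tilde v_i^c=\one_{z_i=c}$. The certified radius of the ensemble is $\min_{c\ne c^*}P_1(c)-1$.

\begin{theorem}[Exact ensemble certificate]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] $\displaystyle\boxed{\min_{c\ne c^*}P_1(c)=\min_{c\ne c^*}P_2(c)}$
\item[(ii)] Fix $c\ne c^*$. Put $\tau=\one_{c^*<c}$, $a_i=\min_{e\ne c^*}\rho_i^e$ and $b_i=\rho_i^c$, and number the partitions so that $b_1\le\dots\le b_N$. Then
\begin{equation}
\label{eq:formula}
\boxed{P_2(c)=\min_{\tau\le k\le N}\Big(\sum_{i\le k}b_i+\sum_{i>k}a_i-\Top_{k-\tau}(\vw^k)\Big)}
\end{equation}
where $\vw^k=(b_1-a_1,\dots,b_k-a_k,\,a_{k+1},\dots,a_N)$.
\end{enumerate}
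Consequently, the certified radius is computable in $\mathcal{O}(KN\log N)$ operations.
\end{theorem}

Part $(i)$ is Theorem~1 of \citet{mohgaonkar2026}, and part $(ii)$ replaces their reduction to MCKP. Both sides of $(i)$ describe the cheapest way to make $c^*$ lose. Formula \eqref{eq:formula} describes an attack in two stages. First, the adversary buys the $k$ cheapest votes for $c$ and keeps every other vote away from $c^*$. This guarantees $c$ a lead of $k$, where $\tau$ would do. Second, the adversary gives up one unit of lead in each of $k-\tau$ partitions, choosing those with the largest refunds $w_i^k$. The proof is in App.~\ref{ss:proof_main}.

\subsection{The Stand-Alone Certificate}
\label{ss:kernel}

\textbf{Kernel Models as Weighted Votes.} Let $\mQ$ be the positive semidefinite kernel matrix of the training samples, and let $\mQ_t\in\mathbb{R}^n$ hold their kernel values with $\vt$. Following \citet{sabanayagam2025} and \citet{mohgaonkar2026}, we identify an infinitely wide network with the kernel model given by its neural tangent kernel \citep{jacot2018,chen2021}. Our proofs apply to every kernel and make no use of this identification.

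ScaLabelCert treats two one-vs-all models. After training on $\tilde\vy$, both rank the classes by
\begin{equation}
\label{eq:scores}
s_c(\tilde\vy)=\sum_{j=1}^n q_j\one_{\tilde y_j=c}
\end{equation}
for a vector $\vq\in\mathbb{R}^n$ that does not depend on the labels. For kernel ridge regression with parameter $\lambda>0$, this is the usual prediction formula with $\vq=(\mQ+\lambda\mathbf{I})^{-1}\mQ_t$. For a soft-margin Support Vector Machine (SVM) without bias whose parameter $C>0$ satisfies $C\max_i\sum_j|Q_i^j|\le1$, it holds with $\vq=\mQ_t$, as we verify in App.~\ref{ss:proof_svm}.

\textbf{Exact Certificate Without Partitioning.} For $c\ne c^*$, let $O_1(c)$ be the least number of flips after which $c$ wins, and let $O_2(c)$ be the least number after which $c$ beats $c^*$.

\begin{theorem}[Exact stand-alone certificate]
\label{thm:kernel}
For scores of the form \eqref{eq:scores},
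\[
\boxed{\min_{c\ne c^*}O_1(c)=\min_{c\ne c^*}O_2(c)}
\]
Fix $c\ne c^*$, and put $d=s_{c^*}(\vy)-s_c(\vy)$ and $g_j=|q_j|-q_j(\one_{y_j=c}-\one_{y_j=c^*})$. Then
\[
O_2(c)=\min\{r\in\{0,\dots,n\}:\Top_r(\vg)>d\},
\]
with $\ge$ in place of $>$ when $c<c^*$. Consequently, the certified radius is computable from $\vq$ in $\mathcal{O}(Kn\log n)$ operations.
\end{theorem}

Here $g_j$ is the most that relabeling sample $j$ can add to the lead of $c$ over $c^*$. The proof is in App.~\ref{ss:proof_kernel}.

\section{A Worked Example}
\label{ss:example}

Take $N=4$ and $K=3$, with cost rows $(0,2,9)$, $(0,3,9)$, $(0,9,1)$ and $(0,9,8)$. All four classifiers vote for $c^*=1$. For $c=2$ we have $\tau=1$, $\mathbf{a}=(2,3,1,8)$ and $\mathbf{b}=(2,3,9,9)$. The terms of \eqref{eq:formula} for $k=1,2,3,4$ are
\[
14-0,\qquad 14-8,\qquad 22-16,\qquad 23-9,
\]
so $P_2(2)=6$. After re-sorting, the same computation gives $P_2(3)=11$. The certified radius is therefore $5$, while counting votes alone certifies $2$. The optimal attack produces the votes $(2,2,3,1)$. It helps class $2$ by sending one vote to class $3$, a possibility that the numbers $a_i$ account for.

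\section{Discussion}
\label{ss:discussion}

\textbf{What Becomes Simpler.} The original proof of Theorem~\ref{thm:main}$(i)$ follows optimal solutions from one program to the other through three lemmas \citep[App.~A.2]{mohgaonkar2026}. We compare the feasible sets, so the costs play no role.

The original polynomial-time argument (their App.~A.3) divides the partitions into three groups by their clean vote, and lists the admissible moves and their effects for each group. It then complements both the objective and the constraint to reach MCKP, and cites an algorithm for that problem. We measure the \emph{final} lead of $c$ over $c^*$ instead of the change in that lead. The clean votes then drop out, and every partition is described in the same way, by the pair $(a_i,b_i)$. Sorting by $b_i$ solves what remains. In the stand-alone case, the single expression for $g_j$ likewise replaces three tables of cases (their App.~A.6), and the binary setting needs no separate proof (their App.~A.5).

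\textbf{Scope of Exactness.} As in the original, the ensemble certificate is exact when the numbers $\rho_i^c$ are exact. Lower or upper bounds on them give a lower or upper bound on the radius, since $\cost$ is monotone in each entry. We make no claim about computing an individual $O_1(c)$ for $K\ge3$, or about networks of finite width.

\section{Conclusion}
\label{ss:conclusion}

A prediction changes exactly when some rival beats the predicted class, and the cheapest attack in favor of a fixed rival is found by sorting. These two facts give the exact polynomial-time certificates of \citet{mohgaonkar2026}, both for ensembles and for stand-alone kernel models, without an optimization solver.

\section*{Reproducibility Statement}

This paper reports no experiments. All proofs are in App.~\ref{ss:theory}, and the examples can be checked by hand.

\appendix

\section{Theoretical Details}
\label{ss:theory}

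For a fixed rival $c\ne c^*$, we write $\delta(e)=\one_{e=c}-\one_{e=c^*}\in\{-1,0,1\}$ for the contribution of a vote for $e$ to the lead of $c$ over $c^*$.

\subsection{Theorem~\ref{thm:main}: The Ensemble Certificate}
\label{ss:proof_main}

\begin{theorem*}[Restating Theorem~\ref{thm:main}]
$(i)$ $\min_{c\ne c^*}P_1(c)=\min_{c\ne c^*}P_2(c)$. $(ii)$ Each $P_2(c)$ is given by \eqref{eq:formula}.
\end{theorem*}

\begin{proof}
$(i)$ Beating is a strict total order, so under every vote vector
\begin{equation}
\label{eq:order}
\text{some }c\ne c^*\text{ wins}
\iff c^*\text{ does not win}
\iff \text{some }c\ne c^*\text{ beats }c^*.
\end{equation}
The two sides of $(i)$ thus minimize the same function over the same set.

$(ii)$ By \eqref{eq:beats}, $c$ beats $c^*$ exactly when $\sum_i\delta(z_i)\ge\tau$. Let $p_i(x)$ be the cost of the cheapest vote in partition $i$ that contributes \emph{at least} $x$, so that $p_i(-1)=0\le p_i(0)=a_i\le p_i(1)=b_i$. Then
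\[
P_2(c)=\min\Big\{\sum_i p_i(x_i)\;:\;\vx\in\{-1,0,1\}^N,\ \sum_i x_i\ge\tau\Big\}.
\]
Indeed, a feasible $\vz$ gives the feasible vector $x_i=\delta(z_i)$ at no greater cost, and a feasible $\vx$ gives a feasible $\vz$ of equal cost by choosing those cheapest votes.

Take an optimal $\vx$, leave its zeros in place, and rearrange the other entries so that every $1$ precedes every $-1$. The sum of the entries is unchanged. The cost does not rise, because $b_1\le\dots\le b_N$ and a $-1$ is free in every position. If $k$ is the position of the last $1$ (or $0$ if there is none), we now have
\[
x_i=\one_{i\le k}-\one_{i\in J}\qquad\text{for some }J\subseteq[N].
\]
For any $0\le k\le N$ and $J\subseteq[N]$, this vector lies in $\{-1,0,1\}^N$, is feasible exactly when $|J|\le k-\tau$, and costs
\[
\sum_{i\le k}b_i+\sum_{i>k}a_i-\sum_{i\in J}w_i^k.
\]
Since $\vw^k\ge0$, the best $J$ for a given $k\ge\tau$ picks the $k-\tau$ largest entries of $\vw^k$. Minimizing over $k$ gives \eqref{eq:formula}.
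\end{proof}

\textbf{Complexity.} The numbers $a_i$ do not depend on $c$ and are computed once, in $\mathcal{O}(KN)$ operations. For each $c$, sort the $b_i$ and run through the values of $k$. Passing from $k-1$ to $k$ changes one summand of $\sum_{i\le k}b_i+\sum_{i>k}a_i$ and one entry of $\vw^k$. Keeping these entries in a sorted array costs $\mathcal{O}(N)$ per step, which already gives the original bound $\mathcal{O}(KN^2)$. A balanced search tree that stores the size and sum of each subtree performs the replacement and evaluates $\Top_{k-\tau}$ in $\mathcal{O}(\log N)$ operations, which gives $\mathcal{O}(KN\log N)$.

\subsection{The SVM with Small $C$ Is a Weighted Vote}
\label{ss:proof_svm}

For signs $\bm\sigma\in\{-1,1\}^n$, let $\mH$ be the positive semidefinite matrix with entries $\sigma_i\sigma_jQ_i^j$. The SVM minimizes $D(\valpha)=-\valpha^\top\one^n+\frac12\valpha^\top\mH\valpha$ over $\valpha\in[0,C]^n$ and outputs $\sum_j\alpha_j\sigma_jQ_t^j$. The following is Theorem~2 of \citet{mohgaonkar2026}. Its original proof is already short, and we include a proof only to be self-contained.

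\begin{lemma}
If $C\max_i\sum_j|Q_i^j|\le1$, then $C\one^n$ is the unique minimizer of $D$ for every $\bm\sigma$.
\end{lemma}

\begin{proof}
Write a feasible $\valpha$ as $C\one^n-\vbeta$ with $\vbeta\ge0$. Then
\[
D(\valpha)-D(C\one^n)=\vbeta^\top(\one^n-C\mH\one^n)+\tfrac12\vbeta^\top\mH\vbeta.
\]
The first term is nonnegative by hypothesis, and the second by positive semidefiniteness. If the second vanishes, then $\mH\vbeta=0$ and the first equals $\sum_j\beta_j$. So the difference is positive unless $\vbeta=0$.
\end{proof}

The one-vs-all SVM for class $c$ uses $\sigma_j=2\cdot\one_{\tilde y_j=c}-1$. By the lemma, it outputs $2Cs_c(\tilde\vy)-C\sum_jQ_t^j$, where $s_c$ is given by \eqref{eq:scores} with $\vq=\mQ_t$. The last term is the same for all classes, so the outputs and the scores $s_c$ rank the classes identically.

\subsection{Theorem~\ref{thm:kernel}: The Stand-Alone Certificate}
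\label{ss:proof_kernel}

\begin{proof}
The equivalence \eqref{eq:order} holds for any scores, which gives the equality of the two minima. The lead of $c$ over $c^*$ is $\sum_jq_j\delta(\tilde y_j)$, and it equals $-d$ on the clean labels. Its $j$th term is at most $|q_j|$, with equality for $\tilde y_j=c$ if $q_j\ge0$ and for $\tilde y_j=c^*$ otherwise. The best relabeling of sample $j$ therefore adds exactly $g_j\ge0$, whatever the other labels are. Hence the largest lead reachable with at most $r$ flips is $\Top_r(\vg)-d$. Finally, $c$ beats $c^*$ exactly when the lead is positive, or is zero and $c<c^*$.
\end{proof}

\textbf{Complexity.} Each rival needs one sort of $\vg$ and one pass over its prefix sums, for a total of $\mathcal{O}(Kn\log n)$ operations.

\section{Extended Discussion and Related Work}
\label{ss:related}

\textbf{Ties in the Stand-Alone Setting.} For ensembles, our tie-breaking rule is that of \citet{mohgaonkar2026}. Their stand-alone programs use strict inequalities instead. Numbering the classes so that $c^*=1$ makes our $O_2$ identical to theirs, and for $K=2$ identical to their binary program. Theorem~\ref{thm:kernel} thus computes their certificate and shows that it is exact when ties favor the clean prediction.

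The identity $\min O_1=\min O_2$ (their Theorem~3) does require a tie-breaking rule in $O_1$. For example, take $K=3$, $\vq=(1,1,1,-4)$ and $\vy=(1,1,1,3)$, with clean scores $(3,0,-4)$. The scores reachable by one flip are $(2,1,-4)$, $(2,0,-3)$, $(3,-4,0)$ and $(-1,0,0)$. So one flip can place a rival strictly above class $1$, but cannot place a rival strictly above both other classes. This is why we define $O_1$ through the winner.

\textbf{Related Work.} The equivalence theorems and polynomial-time certificates reproved here are due to \citet{mohgaonkar2026}, who build on \citet{levine2021} and \citet{sabanayagam2025}. Earlier, \citet{hammoudeh2023} allowed ensemble members to have different corruption costs, for regression and binary classification.

Three ideas in our proofs have earlier sources. $(i)$ The observation \eqref{eq:order} underlies algorithms for destructive manipulation and bribery in elections \citep{conitzer2007,kaczmarczyk2018}, and it is implicit in the certificate of \citet{levine2021}. $(ii)$ The three-level selection problem in App.~\ref{ss:proof_main} appears, with levels $0,1,2$, as the contest problem ``Cardboard Box'' \citep{codeforces2014}. Sorting by the cost of the top level and trying every prefix is a known solution to it, which we cite from memory and prove in full above. $(iii)$ Adding up the $r$ largest single-label effects is the exact certificate of \citet{meyer2022} for linear regression, and it is also the greedy step of ScaLabelCert.

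Other routes to a polynomial bound use more machinery. Up to tie-breaking, $P_1(c)$ is a nonuniform bribery problem for plurality voting, which \citet{faliszewski2007} solves by a sequence of minimum-cost flows. For the related problem of destructive shift bribery, \citet{kaczmarczyk2018} either divide the voters into groups and enumerate how many of each group to bribe, or run a knapsack-style dynamic program. Recent algorithms for MCKP with small weights \citep{pawlewicz2026,vaughn2026} could speed up the original reduction, so we do not claim near-linear running time as a new algorithmic result. What \eqref{eq:formula} adds is an explicit expression for the certificate, with a proof that depends on none of these algorithms.

\end{document}
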